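# Cost of Sensing over Long Horizons: Five Growth Laws for Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is regulated by a fixed feedback that acts only while the sensor is on, and sensing is charged by its duration. This paper determines how the optimal cost grows with the horizon $T$. It treats controllable and observable single-input loops of any order $n$, with a positive definite state weight, a stabilizing gain satisfying $KB\neq0$, and simple stable open-loop eigenvalues. At most $n-1$ scalings of each gain are excluded. For schedules fixed before the initial state is known, the optimal cost has exact order $1$, $\log^*T$, $\log T$, $\sqrt T$ or $T$, and all five orders occur. The order is selected by the signs of two numbers: the largest real part of an open-loop eigenvalue, and the sum of the $\ell$ largest real parts, where $\ell$ is an index of the loop. For plants with no imaginary-axis eigenvalue, the same index decides whether every known initial state has finite infinite-horizon cost. Sharp constants are obtained for a class of second-order systems, and the order of the duty cycle required by unstable plants under model uncertainty is determined.

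## 1 Introduction

When a sensor is paid for by the time it is on, a basic design question is how much sensing a mission of length $T$ requires. In [1], Tran, Ngo and Das add an integral sensing-cost to the quadratic performance index of a Linear Time-Invariant (LTI) system and derive switching conditions from Pontryagin's principle. Their infinite-horizon solution requires $A$ to be Hurwitz and to commute with $BK$. Unstable plants are treated numerically over a fixed horizon. This paper studies the long-horizon problem without open-loop stability or commutativity.

Standard guarantees for intermittent feedback, such as [2, 3], keep the loop of an unstable plant closed for a positive fraction of the time, which gives a cost of order $T$. It is known that feedback can also be used to turn unstable directions into stable ones. This idea appears in [4] for time-varying output feedback and in [5] for human balance. In [6], mixing of directions by noise is shown to stabilize a linear system exactly when its trace is negative. In [7], the authors study products of a hyperbolic $2\times2$ matrix with sparse copies of a second fixed matrix.

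The closest work in method is that of Bochi and Morris [8]. They show that, under arbitrarily small perturbations of a set of invertible matrices, the least exponential growth rate is governed by the smallest index of domination. Our index $\ell$ is modeled on theirs, and the doubling step in Lemma 6 adapts their argument. The use of interior elements of a matrix semigroup follows [9], and the link between controllability and invariant cones in exterior powers is established in [10]. These results concern exponential rates and reachability. To our knowledge, the exact order of the necessary sensing time has not been determined.

The contributions of this paper, under the four conditions of Section 2, are:

1. The optimal offline cost obeys one of five growth laws, with matching upper and lower bounds in every dimension (Theorem 1). In particular, a controllable single-input plant admits a stabilizing gain with sublinear cost if and only if $\operatorname{tr}A\le0$.
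2. If $A$ has no imaginary-axis eigenvalue, the infinite-horizon problem of [1] has finite cost for every initial state exactly when $\ell$ exceeds the number of unstable eigenvalues (Theorem 2).
3. Leading constants are found for second-order systems whose closed loop carries the leading open-loop eigenline to the stable one (Theorem 3).
4. For an unstable plant with model error $\delta$, the least stabilizing duty cycle has order $1$ or $1/\log(1/\delta)$ (Theorem 4).

Section 2 states the problem, and Section 3 develops the estimates. Section 4 proves the growth laws. Section 5 gives examples, Section 6 treats uncertainty, and Section 7 concludes.

## 2 Problem Statement

Consider the formulation of [1, Section 3.2] with one input. The input is $u=-KX$ when sensing is on ($z=1$) and $u=0$ when it is off ($z=0$). The system and cost are
$$\dot X=(A-zBK)X,\qquad J_T(z,X_0)=\int_0^T\left(X^TQX+sz\right)dt,\tag{1}$$
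where $X\in\mathbb R^n$, $Q>0$ and $s>0$. We study
$$V(T)=\inf_z\sup_{|X_0|\le1}J_T,\qquad W(T)=\sup_{|X_0|\le1}\inf_zJ_T.\tag{2}$$
The offline cost $V$ applies when the schedule is fixed before the state has been sensed. The cost $W$ is the optimal cost of [1] at the worst initial state. Our upper bounds use binary schedules with finitely many switchings on bounded intervals. Our lower bounds hold for all measurable $z\in[0,1]$.

Let $\Phi(t,t')$ be the transition matrix, and write
$$\Phi(t)=\Phi(t,0),\qquad Z=\int_0^Tz\,dt,\qquad \Psi=e^{A-BK},\qquad\beta=\|A\|+\|BK\|.$$
Positive constants $c,C$ may change from line to line, but never depend on $T$ or $z$. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. The iterated logarithm $\log^*T$ is the number of logarithms needed to bring $T$ to at most $1$.

The norm of $\int\Phi^TQ\Phi\,dt$ is comparable to its trace. Hence
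$$\sup_{|X_0|\le1}J_T\asymp\mathcal J:=\int_0^T\|\Phi(t)\|^2dt+Z.\tag{3}$$
Since $\log\|\Phi(t)\|$ is $\beta$-Lipschitz, for $T\ge1$ we also have
$$\|\Phi(t)\|^2\le C\mathcal J\quad(0\le t\le T),\qquad Z+1\le C\mathcal J.\tag{4}$$

For $\kappa>0$, let $S_\kappa$ be the set of transition matrices generated over finite intervals by measurable $z\in[0,\kappa]$. An index $k\in\{1,\dots,n\}$ is *rigid at* $\kappa$ if there are $F\in\mathbb R^{k\times n}$ and $Y\in\mathbb R^{n\times k}$, both of rank $k$, such that
$$\det(F\Phi Y)\ge0\quad\text{for all }\Phi\in S_\kappa.\tag{5}$$
Let $\kappa_k$ be the supremum of such $\kappa$, with $\kappa_k=0$ if there is none. Note that $\kappa_n=\infty$. Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of $A$, and define
$$\ell=\min\{k:\kappa_k\ge1\},\qquad h_k=a_1+\dots+a_k,\qquad h=h_\ell.\tag{6}$$
As shown below, $\ell$ is the number of leading modes that switching can mix. We assume the following conditions:

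1. $(A,B)$ is controllable, $(A,K)$ is observable, and $A-BK$ is Hurwitz.
2. $KB\ne0$.
3. $\kappa_\ell>1$.
4. Either $\ell=n$, or the eigenvalues of $A$ with negative real part are simple.

Condition 2 holds for every LQR gain with a positive definite state weight. Replacing $K$ by $\gamma K$ divides each $\kappa_k$ by $\gamma$, so Condition 3 excludes at most $n-1$ values of $\gamma>0$.

## 3 Theoretical Development

We denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$, and the $k$-th exterior power of $P$ by $P^{(k)}$. Thus $\|P^{(k)}\|=\sigma_1(P)\cdots\sigma_k(P)$. For a $k$-plane $E$, $\operatorname{vol}(P|E)$ is the product of the singular values of the restriction $P|E$.

Two standard facts are used [11, 12]. First, the transition matrix is weak-* continuous in bounded $z$, and binary schedules with finitely many switchings are weak-* dense among schedules with values in $[0,1]$. Second, by Krener's theorem, for a family of vector fields of full Lie rank, the initial point lies in the closure of the interior of the set reachable by finite concatenations in time at most $1$.

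### 3.1 Transition Matrices Attainable by Switching

Let $S$ be the set of transition matrices of binary schedules with finitely many switchings and positive sensing time. Let $\Sigma$ be the interior of $\{rP:r>0,\ P\in S\}$. It is a semigroup, and it is preserved by multiplication with $S$ on either side.

**Lemma 1.** *The set $\Sigma$ is nonempty. The elements of any compact subset of $\Sigma$ are realized by schedules of bounded duration, up to positive scalar factors bounded above and below.*

**Proof:** Let $\mathfrak g$ be the Lie algebra generated by $A$ and $BK$. Such algebras are studied in [13], and we verify directly that $\mathfrak g=\mathfrak{gl}_n$.

The matrix $e=BK/(KB)$ is a projection, so $\mathfrak g$ splits into eigenspaces $\mathfrak g_1\oplus\mathfrak g_0\oplus\mathfrak g_{-1}$ of $[e,\cdot\,]$. Here $\mathfrak g_{-1}=\{vK:v\in U\}$ for a subspace $U\subset\ker K$, and elements of $\mathfrak g_1$ have range in $\mathbb RB$. Elements of $\mathfrak g_0$ preserve $\mathbb RB$. They also preserve $U$, because $[\mathfrak g_0,\mathfrak g_{-1}]\subset\mathfrak g_{-1}$. Thus $\mathbb RB+U$ is $A$-invariant, and controllability gives $U=\ker K$. Dually, $\mathfrak g_1=\{Bw:wB=0\}$. These two spaces and $e$ generate $\mathfrak{gl}_n$.

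Krener's theorem gives an open set $O$, reachable in time at most $1$, with $I\in\overline O$. Then $\Psi O\subset\Sigma$. Given $G\in\Sigma$, choose $P\in O$ so close to $I$ that $GP^{-1}\in\Sigma$. The set $GP^{-1}O$ is a neighborhood of $G$ realized in bounded time with a single scalar factor. A finite cover completes the proof. $\square$

### 3.2 Volume Estimates when an Index is Rigid

The next lemma relies on the loop having a single input.

**Lemma 2.** *Let $F,Y$ satisfy Eq.(5) for some $\kappa>1$. If $\Phi\in S_1$ is generated with positive sensing time, then $\det(F\Phi Y)>0$.*

**Proof:** Let $z$ generate $\Phi$ on $[0,L]$, and suppose $F\Phi Y$ has corank $r\ge1$. We show that the determinant takes both signs on $S_\kappa$. After invertible row and column operations, we may assume $F\Phi Y=\operatorname{diag}(I_{k-r},0)$.

Let $p(t),y(t)\in\mathbb R^r$ consist of the last $r$ entries of $F\Phi(L,t)B$ and $K\Phi(t)Y$, respectively. For bounded $v$, variation of constants gives
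$$\det(F\Phi_{z+\varepsilon v}Y)=(-\varepsilon)^r\det\int_0^Lv\,p\,y^Tdt+O(\varepsilon^{r+1}).\tag{7}$$
A nontrivial combination of the entries of $y$ equals $KX(t)$ for a nonzero solution $X$. If it vanished on a set of positive measure, repeated differentiation would give $KA^jX=0$ almost everywhere on that set, for all $j$. This contradicts observability. Controllability gives the same property for $p$.

Choose $\varepsilon_0>0$ such that $\Omega=\{z\ge\varepsilon_0\}$ has positive measure. We can then successively choose density points $t_1,\dots,t_r$ of $\Omega$ so that both $\{p(t_i)\}$ and $\{y(t_i)\}$ are bases. Take
$$v=\sum_i\pm\,\mathbf 1_{\Omega\cap I_i}/|\Omega\cap I_i|,$$
with small intervals $I_i$ around $t_i$. The determinant on the right of Eq.(7) is close to $\pm\det[p(t_i)]\det[y(t_i)]$, and its sign can be chosen freely. For small $\varepsilon$, we have $z+\varepsilon v\in[0,\kappa]$. This contradicts Eq.(5). $\square$

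**Lemma 3.** *Let $\kappa_k>1$. There is a continuous function $m$ on oriented $k$-planes such that $\mathcal X=\{m\ge0\}$ is nonempty and the following hold for $E\in\mathcal X$ and $\Phi\in S_1$.*

1. *$\Phi E\in\mathcal X$, and $m(\Phi E)>0$ if the sensing time is positive.*
2. *If $\Phi$ has duration $1$ and sensing time at least $\eta>0$, then $m(\Phi E)\ge c_\eta>0$.*
3. *$\operatorname{vol}(\Phi|E)\ge c\,m(E)\|\Phi^{(k)}\|$, and $\sigma_i(\Phi|E)\ge c\,m(E)\,\sigma_i(\Phi)$ for $i\le k$.*

*Moreover, $m$ is never positive at both orientations of a plane.*

**Proof:** Take $\kappa>1$ and $F,Y$ as in Eq.(5). Let $\mathcal F$ be the closure of the normalized row vectors $(F\Phi)^{(k)}$, $\Phi\in S_\kappa$. Identify $E$ with its unit decomposable $k$-vector $x$, and put
$$m(E)=\min_{f\in\mathcal F}fx.$$
The last assertion is immediate, and the plane of $Y$ lies in $\mathcal X$.

The set $\mathcal F$ is invariant under $S_\kappa$ up to normalization, and therefore so is $\mathcal X$. By the Cauchy–Binet formula, each pair in $\mathcal F\times\mathcal X$ comes from matrices satisfying Eq.(5). Lemma 2 now gives (1), and weak-* compactness gives (2).

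For $f\in\mathcal F$ we have
$$|\Phi^{(k)}x|\ge f\Phi^{(k)}x\ge m(E)\,|f\Phi^{(k)}|.$$
The set $\mathcal F$ spans the space of row vectors, because $F\Sigma$ is open and the maximal minors are linearly independent polynomials. Maximizing over $f$ proves the volume bound. The singular value bounds follow from it, since $\sigma_j(\Phi|E)\le\sigma_j(\Phi)$ for every $j\le k$. $\square$

Call a schedule on $[0,L]$ *light* if its sensing time in each $[j,j+1]\cap[0,L]$, $j\in\mathbb Z$, is at most $\eta$.

**Lemma 4.** *There is $\eta>0$ such that every light schedule satisfies*
$$\|\Phi(L)^{(k)}\|\ge c\exp\Big(h_kL-C\int_0^Lz\,dt\Big),\qquad 1\le k\le n.$$

**Proof:** The function $k\mapsto\log\|\Phi^{(k)}\|$ is concave, and $h_k$ is affine across each group of equal $a_i$. The case $k=0$ is trivial, and $k=n$ is Liouville's formula. It therefore suffices to treat $a_k>a_{k+1}$.

In this case, the generator of $(e^{At})^{(k)}$ has the simple eigenvalue $h_k$, and its other eigenvalues have smaller real parts. Split a solution of the exterior power equation into a scalar $\xi$ along the corresponding eigenvector and a complementary spectral part $\zeta$. Start from $\xi=1$, $\zeta=0$. In a suitable norm, for some $\gamma>0$ and as long as $|\zeta|\le\xi$,
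$$\dot\xi\ge(h_k-Cz)\xi,\qquad \frac d{dt}\frac{|\zeta|}{\xi}\le-\gamma\frac{|\zeta|}{\xi}+Cz.$$
For a light schedule, the second inequality gives $|\zeta|/\xi\le C\eta$. For small $\eta$ the condition $|\zeta|\le\xi$ therefore persists, and the first inequality proves the claim. $\square$

We fix this $\eta$ for the rest of the paper.

### 3.3 Mixing of the Leading $\ell$ Modes

**Lemma 5.** *Let $\Gamma$ be an open semigroup of invertible real matrices, and let $P\in\Gamma$. Then $\Gamma$ contains a matrix $G$ with an invariant splitting $E_+\oplus E_c\oplus E_-$, whose dimensions are the numbers of eigenvalues of $P$ outside, on and inside the unit circle, such that:*

1. *$G|E_c=I$. The eigenvalues on $E_+$ lie outside the circle and have positive product, and those on $E_-$ lie inside.*
2. *If $R\in SO(E_c)$ is extended by the identity on $E_+\oplus E_-$, then $G^jR\in\Gamma$ for all large $j$, uniformly in $R$.*

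**Proof:** Put $P$ in block companion form, and link consecutive blocks by small subdiagonal entries. The result is a nearby cyclic matrix with the same characteristic polynomial. It is similar to a companion matrix, so every nearby monic real polynomial is the characteristic polynomial of a matrix in $\Gamma$. Move the roots on the unit circle to distinct roots of unity, preserving conjugate symmetry. A suitable even power then satisfies (1).

For (2), write $R=R_0^j$ with $R_0\in SO(E_c)$ within $O(1/j)$ of $I$. Then $G^jR=(GR_0)^j\in\Gamma$. $\square$

**Lemma 6.** *The semigroup $\Sigma$ contains a matrix $G$ as in Lemma 5, with $E_+=0$ and $\dim E_c=\ell$.*

**Proof:** It suffices to find an element of $\Sigma$ with at least $\ell$ eigenvalues of maximal modulus. We can then normalize it, apply Lemma 5, slightly contract the surplus directions of $E_c$, and apply Lemma 5 again. For $\ell=1$ any element will do, so let $\ell\ge2$.

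*Step 1: two properties of products.* Following a fixed plane with $m>0$ through a product, Lemma 3 gives
$$\|(P'\Psi P)^{(\ell)}\|\ge c\,\|P'^{(\ell)}\|\,\|P^{(\ell)}\|\tag{8}$$
for positive multiples $P,P'$ of elements of $S_1$.

Next, let $k<\ell$, and let $F$ and $Y$ have $k$ orthonormal rows and columns, respectively. Since $k$ is not rigid at $1$, $\det(FH'\Psi Y)$ takes both signs as $H'$ ranges over the transition matrices of binary schedules. By compactness of the set of pairs $(F,Y)$, a bounded duration suffices. Stopping at a zero gives $H=H'\Psi\in S$, of bounded duration, with $\det(FHY)=0$.

*Step 2: doubling.* Define
$$\Lambda_i(P)=\log\|P^{(i)}\|,\qquad D(P)=\sum_{i<\ell}\Big(\Lambda_i(P)-\frac i\ell\Lambda_\ell(P)\Big).$$
Every term of $D$ is nonnegative. Given $P\in\Sigma$, choose $k<\ell$ maximizing $\gamma=\log(\sigma_k/\sigma_{k+1})$. Then $D(P)\le\ell^3\gamma$.

Write $P=U_1\operatorname{diag}(\sigma_i)U_2$ with $U_1,U_2$ orthogonal. By Step 1, choose $H$ so that the leading $k\times k$ minor of $U_2HU_1$ vanishes. In the corresponding singular bases, the entry of $(PHP)^{(k)}$ with weight $\|P^{(k)}\|^2$ is zero. Every other entry has weight at most $e^{-\gamma}\|P^{(k)}\|^2$. Hence
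$$\Lambda_k(PHP)\le2\Lambda_k(P)-\gamma+C.$$
Also $\Lambda_i(PHP)\le2\Lambda_i(P)+C$ for all $i$, and Eq.(8) gives $\Lambda_\ell(PHP)\ge2\Lambda_\ell(P)-C$. Therefore
$$D(PHP)\le(2-\ell^{-3})D(P)+C.$$
Starting from $P_0\in\Sigma$ and doubling $j$ times gives a product $P_j$ that contains $2^j$ copies of $P_0$ and satisfies $D(P_j)=o(2^j)$.

*Step 3: exact equalization.* Let $P=\Psi P_j$ have eigenvalue moduli $r_1\ge\dots\ge r_n$. Applying Eq.(8) to the powers of $P$ gives $r_1\cdots r_\ell\ge c\|P^{(\ell)}\|$. Since $r_1\le\|P\|$,
$$\log(r_1/r_\ell)\le\ell D(P)+C=o(2^j).$$
Take the $P$-invariant flag formed by the generalized eigenspaces in order of decreasing modulus. Transport it through the product to the input of each copy of $P_0$. Replace that copy by $P_0\Theta$, where $\Theta$ acts by scalars on the successive orthogonal complements of the transported flag. On the complement belonging to modulus $r$, use the scalar $\min(1,r_\ell/r)^{2^{-j}}$.

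All these matrices $\Theta$ tend uniformly to $I$, so $P_0\Theta\in\Sigma$ for large $j$. The modified product lies in $\Sigma$ and preserves the original flag. Its eigenvalue moduli are $\min(r_i,r_\ell)$, as required. $\square$

Fix this $G$, and write $E=E_c$ and $\Pi=\lim G^j$. Fix also a compact neighborhood $\mathcal N$ of $I$ with $G\mathcal N\subset\Sigma$. If the eigenvalues of $A$ with real part $a_\ell$ are simple, then
$$\|(e^{At})^{(k)}\|\le Ce^{h_kt},\qquad k=\ell-1,\ \ell.\tag{9}$$
Indeed, the leading modes of these exterior powers use the whole spectral subspace to the right of $a_\ell$, which contributes a scalar determinant. Their remaining factors come from the diagonalizable part on the line $\operatorname{Re}\lambda=a_\ell$. For $k=n$, Eq.(9) always holds.

**Lemma 7.** *Suppose $a_\ell<0$ or $\ell=n$. For every large $L$ there is a schedule on $[0,L]$, called a block, with $z=0$ outside $\ell$ intervals of length at most $C$, and with*
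$$\|\Phi(L)\|\le Ce^{hL/\ell}.\tag{10}$$
*If $\ell=n$, the same holds with $z=1$ in place of $z=0$, and $\operatorname{tr}A-KB$ in place of $h$.*

**Proof:** Applying Lemma 3 to $G^j$ gives $\operatorname{vol}(\Pi|E_1)\ge c\,m(E_1)$ for $E_1\in\mathcal X$. Hence $G^jE_1\to E$, uniformly on sets where $m$ has a positive lower bound. In particular $E$, suitably oriented, lies in $\mathcal X$, and $m(E)=m(GE)>0$.

For every $t\ge0$, the plane $\Psi e^{At}E$ has $m\ge c$. So there are a fixed $i$ and a matrix $U\in\mathcal N$, depending on $t$, such that
$$M=GUG^i\Psi e^{At}$$
maps $E$ onto itself. By Condition 4 and Eq.(9), $|\det(M|E)|\le Ce^{ht}$.

Let $M|E=U_1\Lambda U_2$ be a singular value decomposition. Put $R=U_2^T\Omega U_1^T$, where $\Omega$ is a signed cyclic permutation matrix chosen so that $\det R=1$. Since $(\Omega\Lambda)^\ell=\pm(\det\Lambda)I$, the restriction of $(G^jRM)^\ell$ to $E$ has norm at most $Ce^{ht}$. Here $j$ is fixed by Lemma 5. By Lemma 3 and $m(E)>0$, the same bound holds on $\mathbb R^n$.

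The factors $G^jRGUG^i\Psi$ lie in a compact subset of $\Sigma$, so Lemma 1 realizes them in time at most some $C_0$. Take $t=L/\ell-C_0$, and fill the bounded remaining time with $z=0$. For $\ell=n$, the same proof applies with $A-BK$ in place of $A$. $\square$

### Observations

The root locus gives a sufficient test for $\ell=n$.

**Proposition 1.** *Assume controllability, observability and $KB\ne0$. Order the eigenvalues of $A-\theta BK$, $\theta>0$, by decreasing real part. If the $k$-th and $(k+1)$-th have equal real parts, then $\kappa_k\le\theta$. If such a tie occurs for each $k<n$ at some $\theta\in(0,1)$, then $\ell=n$, and Conditions 3 and 4 hold.*

**Proof:** Lemmas 1–3 do not use closed-loop stability, so we may rescale to $\theta=1$. Suppose $\kappa_k>1$. The invertible matrices mapping $\mathcal X$ into $\{m>0\}$ form an open semigroup containing all positive multiples of $\Psi$. Lemma 5 gives an element $G'$ of this semigroup with
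$$\dim E_+<k<\dim E_++\dim E_c.$$
Under iteration of $G'$, a generic plane in the open set $\{m>0\}$ converges to a plane $E_+\oplus E_2\in\mathcal X$, where $0\ne E_2\subsetneq E_c$. Some $R\in SO(E_c)$ maps $E_2$ to itself with reversed orientation. Applying $G'$ and $G'^jR$ shows that $m$ is positive at both orientations of $E_+\oplus E_2$. This contradicts Lemma 3. $\square$

## 4 Long Horizon Case with Multiple Switching Instants

**Theorem 1.** *Under Conditions 1–4, the order of $V(T)$ as $T\to\infty$ is given by Table 1. If $\ell=n$ and $\operatorname{tr}A>0$, then more precisely*
$$V(T)=s\,\frac{\operatorname{tr}A}{KB}\,T+O(\log T).\tag{11}$$

**Table 1.** Growth of the optimal offline cost

| Case | Condition | $V(T)\asymp$ |
|---|---|---|
| 1 | $a_1<0$ | $1$ |
| 2 | $a_1=0,\ h<0$ | $\log^*T$ |
| 3 | $a_1=0,\ h=0$ | $\log T$ |
| 4 | $a_1>0,\ h<0$ | $\log T$ |
| 5 | $a_1>0,\ h=0$ | $\sqrt T$ |
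| 6 | $h>0$ | $T$ |

**Proof for the lower bounds:** By monotonicity, we may take $T$ to be an integer. Case 1 follows from Eq.(4).

Call a window $[j,j+1]$ *heavy* if its sensing time exceeds $\eta$. There are at most $Z/\eta$ heavy windows, and removing them leaves at most $Z/\eta+1$ light stretches. Fix an $\ell$-plane $E_0$ with $m(E_0)>0$. By Lemma 3, $m(\Phi(t)E_0)\ge c$ at the start of every light stretch. Multiplying the bounds of Lemmas 3 and 4 over the stretches, with a bounded loss at each heavy window, gives
$$\operatorname{vol}(\Phi(t)|E_0)\ge e^{ht-C(Z+1)},\qquad0\le t\le T.\tag{12}$$
On a light stretch $[t,t+L]$, the same lemmas and Eq.(4) give
$$\|\Phi(t+t')\|\ge e^{a_1t'-C\mathcal J}\,\sigma_\ell(\Phi(t)|E_0),\qquad0\le t'\le L.\tag{13}$$

*Case 6.* Eqs.(4) and (12) give $e^{hT-C\mathcal J}\le(C\mathcal J)^{\ell/2}$, so $\mathcal J\ge cT$.

*Case 3.* Eq.(12) gives $\|\Phi(t)\|\ge e^{-C\mathcal J}$. Hence $\mathcal J\ge Te^{-C\mathcal J}$, and $\mathcal J\ge c\log T$.

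*Case 5.* Eqs.(4) and (12) give $\sigma_\ell(\Phi(t)|E_0)\ge e^{-C\mathcal J}$. By Eqs.(4) and (13), every light stretch has length at most $C\mathcal J$. There are at most $C\mathcal J$ stretches and heavy windows, so $T\le C\mathcal J^2$.

*Case 4.* We always have $\sigma_\ell(\Phi(t)|E_0)\ge e^{-\beta t}$, so Eq.(13) gives $L\le C(t+\mathcal J)$. Each stretch or heavy window therefore multiplies $t+\mathcal J+1$ by at most a constant. Hence $\log T\le C\mathcal J$.

*Case 2.* Using the same bound on $\sigma_\ell$ and integrating the square of Eq.(13) gives $L\le e^{C(t+\mathcal J)}$. Each stretch or heavy window increases $\log^*(t+\mathcal J+1)$ by at most a constant. Hence $\log^*T\le C\mathcal J$. $\square$

**Proof for the upper bounds:** Use $z\equiv0$ in Case 1 and $z\equiv1$ in Case 6. In Case 3, $e^{At}$ grows at most polynomially, so it suffices to sense on $[0,C\log T]$ and then stop.

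In the other cases $a_\ell<0$, and we concatenate blocks from Lemma 7. Each block uses bounded sensing time. We choose their lengths so that $\int_0^\infty\|\Phi\|^2dt$ is finite, and count the blocks that start before $T$. Let $L_0$ be large.

*Case 5.* Give block $j$ the length $L_0+j$. Follow it by a sensing interval of fixed length, long enough that the pair has transition norm at most $e^{-\beta-1}$. During pair $j$ we have $\|\Phi\|\le Ce^{-j}$, so the state cost is finite. Only $O(\sqrt T)$ pairs start before $T$.

*Case 4.* A block of length $L\ge L_0$ has transition norm at most $e^{-cL}$. Take $L_j=L_0(1+\varepsilon)^j$. Block $j$ starts at time $(L_j-L_0)/\varepsilon$, and during it
$$\|\Phi\|\le\exp\big(-c(L_j-L_0)/\varepsilon+\beta L_j\big).$$
The state cost is finite for small $\varepsilon$, and $O(\log T)$ blocks start before $T$.

*Case 2.* Within a block of length $L$, the transition norm is at most $L^C$, because the block contains boundedly many idle intervals apart from a bounded total time. Take $L_{j+1}=e^{\varepsilon L_j}$. The state cost of block $j+1$ is at most $e^{-2cL_j}L_{j+1}^{2C+1}$. This is summable if $\varepsilon$ is chosen small and then $L_0$ large. Only $O(\log^*T)$ blocks start before $T$. $\square$

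**Proof for Eq.(11):** Closed-loop stability gives $KB>\operatorname{tr}A>0$. By Liouville's formula and Eq.(4),
$$e^{T\operatorname{tr}A-KB\,Z}=\det\Phi(T)\le(C\mathcal J)^{n/2}.\tag{14}$$
Nearly optimal schedules have $\mathcal J\le CT$, and the lower bound follows.

For the upper bound, begin with the $z=1$ version of Lemma 7, of length
$$T_1=T\operatorname{tr}A/KB+C_1\log T.$$
Its state cost is bounded. Afterward, whenever the remaining time is $r$, apply an ordinary block of length $r\operatorname{tr}A/(2n\beta)$. Continue until $r$ is bounded, and finish with $z=0$.

There are $O(\log T)$ blocks, so the constants in Eq.(10) multiply to at most $T^C$, with $C$ independent of $C_1$. For large $C_1$, at the start of each ordinary block and at the end of the last,
$$\|\Phi\|\le T^C\exp\frac{(T-r)\operatorname{tr}A-KB\,T_1}{n}\le e^{-r\operatorname{tr}A/n}.$$
During the block, $\|\Phi\|\le e^{-r\operatorname{tr}A/(2n)}$. The total state cost is therefore bounded, and $Z\le T_1+O(\log T)$. $\square$

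**Remark 1.** In Cases 2, 4 and 5, one schedule attains the optimal order for all horizons. Adding a control cost $u^TRu$ does not change Theorem 1, since Eq.(3) remains valid and this cost is bounded by a multiple of the state cost.

**Corollary 1.** *Every controllable single-input pair $(A,B)$ admits a gain satisfying Conditions 1–4 with $\ell=n$. If $\operatorname{tr}A\le0$, this gain gives $V(T)=O(\sqrt T)$. If $\operatorname{tr}A>0$, every gain gives $V(T)\ge cT$.*

**Proof:** Let $K_0$ place all poles on a line $\operatorname{Re}\lambda=-\alpha$, with $\alpha>\|A\|$. Then $K_0B=\operatorname{tr}A+n\alpha>0$. The pair $(A,K_0)$ is observable, since the open and closed loops share no eigenvalue. For small $\varepsilon>0$, the gain $K=(1+\varepsilon)K_0$ is stabilizing, and Proposition 1 applies with $\theta=1/(1+\varepsilon)$. The remaining claims follow from Theorem 1 and Eq.(14), which holds for every gain. $\square$

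### 4.1 Infinite Time Case with Known Initial State

When the schedule may depend on $X_0$, the single number $a_\ell$ takes the role of $h$.

**Theorem 2.** *Under Conditions 1–4, the following hold.*

1. *If $a_\ell<0$, every initial state can be steered into the stable subspace of $A$ within a uniformly bounded time, and $W(\infty)<\infty$.*
2. *If $a_\ell=0$ and the imaginary-axis eigenvalues of $A$ are simple, then $W(T)\asymp\log T$.*
3. *If $a_\ell>0$, then $W(T)\asymp T$, and some initial states have infinite cost on $[0,\infty)$ under every schedule.*

**Proof for (1):** Let $N$ be the spectral subspace of $A$ for $\operatorname{Re}\lambda\le a_\ell$. Its dimension is at least $n-\ell+1$, so $N\cap E\ne0$. We show that every state can be steered into $N$ in bounded time. For $\ell=1$ this is trivial, since $N=\mathbb R^n$.

Let $\ell\ge2$ and $|X_0|=1$. Since $\Sigma$ is open, some $H\in\Sigma$ satisfies $\Pi HX_0\ne0$. By compactness, finitely many $H$ suffice to ensure $|\Pi HX_0|\ge c$. For a fixed large $i$, some $U\in\mathcal N$ then maps $G^iHX_0$ into $E$. A rotation $R\in SO(E)$ carries the result into $N\cap E$. By Lemma 1, the matrix $G^jRGUG^iH$ is realized in bounded time. If $a_\ell<0$, setting $z=0$ afterward gives uniformly bounded cost. $\square$

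**Proof for (2) and (3):** For the upper bound in (2), sense for time $C\log T$, steer into $N$ as above, and stop. In (3), use $z\equiv1$.

For the lower bounds, put $\varepsilon=0$ in (2) and $\varepsilon=a_\ell/2$ in (3). Gronwall's inequality, together with Eq.(9) in case (2), gives
$$\|\Phi(L)^{(\ell-1)}\|\le C\exp\Big((h_{\ell-1}+\varepsilon)L+C\int_0^L z\,dt\Big).$$
Dividing the bound of Lemma 4 by this one gives $\sigma_\ell(\Phi(L))\ge c\exp((a_\ell-\varepsilon)L-C\int z\,dt)$ on light stretches. Take a unit vector $X_0\in E_0$. Using Lemma 3 and multiplying as in Eq.(12), we obtain
$$|X(t)|\ge e^{(a_\ell-\varepsilon)t-C(Z+1)}.$$
Substitution into Eq.(1) gives $J_T\ge c\log T$ in (2) and $J_T\ge cT$ in (3), for every schedule. $\square$

### 4.2 Closed-Form Constants for Second-Order Systems

**Theorem 3.** *Let $n=2$, let Condition 1 hold, and let $A$ have real eigenvalues $a_1\ge0>a_2$. Suppose the closed-loop flow carries the $a_1$-eigenline of $A$ to the $a_2$-eigenline, and let $\tau$ be the first time it does so. Then*
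$$V(T)\sim\begin{cases}s\tau\log^*T&\text{if }a_1=0,\\[2pt] s\tau\,\dfrac{\log T}{\log(|a_2|/a_1)}&\text{if }0<a_1<|a_2|,\\[8pt] s\sqrt{2a_1\tau T/(KB)}&\text{if }a_1=|a_2|.\end{cases}\tag{15}$$

The time $\tau$ exists whenever the closed-loop poles are non-real.

**Proof for the upper bounds:** Use coordinates $(\xi,\zeta)$ in which $A=\operatorname{diag}(a_1,a_2)$. A sensing pulse of length $\tau$ has a transition matrix $(g_{ij})$ with
$$g_{11}=0,\qquad|g_{12}g_{21}|=q:=e^{(\operatorname{tr}A-KB)\tau}.$$
Alternate such pulses with idle intervals of lengths $L_j\to\infty$. Let $(\xi_j,\zeta_j)$ be the state at the end of idle interval $j$, and put $w_j=|g_{21}\xi_j|+|g_{22}\zeta_j|$. Then $|\zeta_{j+1}|\le e^{a_2L_{j+1}}w_j$ and $|\xi_{j+1}|=e^{a_1L_{j+1}}|g_{12}\zeta_j|$. Therefore
$$w_{j+2}\le q\,e^{a_1L_{j+2}+a_2L_{j+1}}w_j+|g_{22}|e^{a_2L_{j+2}}w_{j+1}.$$
In the three cases of Eq.(15), respectively, choose
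$$L_{j+1}=e^{|a_2|L_j}\ \ (L_1\text{ large}),\qquad L_j=\big((1-\varepsilon)|a_2|/a_1\big)^j,\qquad L_j=(1-\varepsilon)jKB\tau/a_1.$$
The first coefficient in the recursion has a limit below $1$, and the second tends to $0$. Thus $w_j$ decays geometrically, uniformly for $|X_0|\le1$.

The state cost of idle interval $j$ and the following pulse is at most $C(w_j^2+w_{j-1}^2)$ if $a_1>0$. If $a_1=0$, there is an additional term $CL_j\xi_j^2\le Cw_{j-2}^2$. The total state cost is therefore finite. In the first case, $v_j=|a_2|L_j/2$ satisfies $v_{j+1}\ge e^{v_j}$, so at most $\log^*T+O(1)$ pulses occur before $T$. In the other two cases, sum the geometric or arithmetic progression and let $\varepsilon\to0$. $\square$

**Proof for the lower bounds:** Fix $0<\tau'<\tau$, and let constants depend on $\tau'$. Along the solution from $(1,0)$, the slope $r=\zeta/\xi$ satisfies
$$\dot r=z\varphi(r)-(1-z)(a_1-a_2)r,$$
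where $\varphi$ describes the closed-loop flow. After a possible change of sign of $\zeta$, the hypothesis says that $\varphi>0$ on $[0,\infty)$ and $\int_0^\infty dr/\varphi=\tau$. While the sensing time is at most $\tau'$, we have $r\ge0$ and $\int_0^{r(t)}dr/\varphi\le\tau'$. So $r$ is bounded, and $\dot\xi\ge(a_1-Cz)\xi$. Hence every interval of length $L$ with sensing time at most $\tau'$ has transition norm at least $ce^{a_1L}$.

Take a nearly optimal schedule, so that $\mathcal J$ is at most of the order in Eq.(15). Divide it at $0=t_0<\dots<t_N=T$ into pieces with sensing time $\tau'$, the last possibly having less. Then $(N-1)\tau'\le Z$, and on piece $j$,
$$\|\Phi(t)\|\ge ce^{a_1(t-t_j)}\sigma_2(\Phi(t_j)).$$
If $a_1>0$, use $\sigma_2=\det\Phi/\|\Phi\|$ and Eq.(4) to obtain
$$a_1t_{j+1}\le|a_2|t_j+j\tau'KB+\log(C\mathcal J).$$
For $a_1=|a_2|$, summation gives $a_1T\le N^2\tau'KB/2+o(T)$. For $a_1<|a_2|$, iteration gives $T\le C\mathcal J(|a_2|/a_1)^N$.

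If $a_1=0$, integration gives $t_{j+1}-t_j\le C\mathcal Je^{2\beta t_j}$. For a large constant $C'$, the numbers $v_j=C'(t_j+\mathcal J+1)$ then satisfy $v_{j+1}\le e^{v_j}$. Hence $\log^*T\le N+\log^*v_0=N+o(\log^*T)$.

In each case, solve for $N$, use $Z\ge(N-1)\tau'$, and let $\tau'\to\tau$. $\square$

## 5 Examples

### 5.1 Section 4.2 Example

Table 2 lists three plants with $X=(x,\dot x)$ and closed-loop poles $-1\pm i$. Solving the closed-loop equation from $(1,a_1)$ gives
$$\cot\tau=\frac{2+a_1+a_2+a_1a_2}{a_1-a_2},\qquad0<\tau<\pi.$$

**Table 2.** Three plants with the same closed loop

| Plant | Equation | $K$ | $V(T)\sim$ |
|---|---|---|---|
| Motor | $\ddot x+\dot x=u$ | $[2\ \ 1]$ | $(\pi/4)\,s\log^*T$ |
| Damped inverted pendulum | $\ddot x+\dot x-2x=u$ | $[4\ \ 1]$ | $(\pi-\arctan3)\,s\log_2T$ |
| Undamped inverted pendulum | $\ddot x-x=u$ | $[3\ \ 2]$ | $s\sqrt{T\arctan2}$ |

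The gain can change the law. For the last plant, take $K=[2\ \ 3]$ instead. In the coordinates $x\pm\dot x$, the matrix $A-zBK$ has nonnegative off-diagonal entries for all $z\ge0$, so all transition matrices are nonnegative. Then $\kappa_1=\infty$, $\ell=1$, and $V(T)\asymp W(T)\asymp T$.

### 5.2 Section 4 Example

The system of [1, Section 5.2] has
$$A=\begin{bmatrix}0&1\\-16&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[-7\ \ 4].$$
The eigenvalues of $A-\theta BK$ are non-real for small $\theta$, so $\ell=2$. For any $Q>0$, Eq.(11) gives $V(T)=sT/4+O(\log T)$.

A linearized frictionless cart with an inverted pendulum has eigenvalues $\omega,0,0,-\omega$. With a gain from Corollary 1, its offline cost has order $\sqrt T$, while every known initial state has finite infinite-horizon cost.

## 6 A Periodic Implementation under Uncertainty

The sparse schedules above require an increasingly precise model as their idle intervals lengthen. Suppose instead that the true system is
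$$\dot X=(A+\Delta(t)-zBK)X,\qquad\|\Delta(t)\|\le\delta.$$
Let $d(\delta)$ be the infimum of the duty cycles of periodic schedules under which all solutions tend to zero for every such measurable $\Delta$.

**Theorem 4.** *Assume Conditions 1–4 and $a_1>0$. As $\delta\to0$, $d(\delta)\asymp1/\log(1/\delta)$ if $h\le0$, and $d(\delta)\asymp1$ if $h>0$.*

**Proof:** The schedule $z\equiv1$ works for small $\delta$. If $h>0$, Eq.(12) with $\Delta=0$ gives $d(\delta)\ge c$.

Let $h\le0$. A block followed by a fixed sensing interval gives a period of any large length $L$, with transition norm at most $1/2$ and bounded sensing time. The perturbation changes this transition matrix by at most $\delta Le^{(\beta+\delta)L}$. This is below $1/4$ for $L=c\log(1/\delta)$ and small $\delta$, which proves the upper bound.

For the lower bound, consider a stabilizing periodic schedule. If it has an infinite light stretch, Lemma 4 with $\Delta=0$ shows that its duty cycle is at least $c$. Otherwise, on the first unit of each light stretch $[t,t+L]$, choose $\Delta$ so that
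$$X(t+t')=\Phi(t+t',t)\big(X(t)+t'v\big),\qquad0\le t'\le1,$$
and put $\Delta=0$ elsewhere. This requires $\Delta X=\Phi(t+t',t)v$, which is possible for every $v$ with $|v|=c\delta|X(t)|$.

Take $v$ along the leading right singular direction of $\Phi(t+L,t)$. One of its two signs gives
$$|X(t+L)|\ge c\delta\,\|\Phi(t+L,t)\|\,|X(t)|.$$
Starting from a unit vector, Lemma 4 yields $\log|X(T)|\ge a_1T-C(Z+1)\log(1/\delta)$ at the end $T$ of every heavy window. Since $X$ tends to zero, the duty cycle is at least $c/\log(1/\delta)$. $\square$

## 7 Conclusion

For single-input loops satisfying Conditions 1–4, the optimal offline cost has one of five orders: $1$, $\log^*T$, $\log T$, $\sqrt T$ and $T$. A bounded amount of sensing can redistribute growth among the leading $\ell$ modes. Reducing their combined volume requires sensing time proportional to the logarithm of the reduction. These two facts give the growth laws, and the same estimates give the finite-cost criterion for known initial states and the duty cycle under uncertainty.

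The classification is not established here for multiple inputs, for $KB=0$, at the exceptional gains with $\kappa_\ell=1$, or for repeated stable eigenvalues when $\ell<n$. The root locus test is only shown to be sufficient, and no general algorithm for computing $\ell$ is given.
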